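\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,amsthm}
\usepackage{cite}

\newcommand{\Cr}{\mathscr{C}}
\newcommand{\Dc}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Critical Index Coding Problems Beyond Unicycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge of a side information graph is critical if its removal shrinks the index coding capacity region. Arbabjolfaei and Kim showed that every edge of an induced directed cycle, or unicycle, is critical. A strictly more general sufficient condition is established here, together with an asymptotic converse. In a random directed graph with fixed edge probability, the new condition identifies exactly the critical edges, except on an event exponentially rarer than the existence of a noncritical edge. Consequently, the fraction of labeled $n$-node problems that are not critical is $(4/9+o(1))n^2(3/4)^n$, whereas the unicycle condition fails on a fraction $\Omega((7/8)^n)$. When each edge is absent independently with probability $q\le 1/2$ and $n^2q\to\infty$, criticality is shown to have a sharp threshold at $q=(\ln n)/n$. The new condition attains this threshold, while unicycles miss almost every one-way edge as long as $q=o(n^{-1/2})$.
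\end{abstract}

\section{Introduction}

In index coding \cite{BK}, a server broadcasts a function of $n$ messages $x_v\in\{0,1\}^{t_v}$, $v\in V=[1:n]$, to $n$ receivers. Receiver $v$ wants $x_v$ and already holds $x(A_v)=(x_u,\,u\in A_v)$, where $A_v\subseteq V\setminus\{v\}$. The other messages, indexed by
\[
B_v=V\setminus(A_v\cup\{v\}),
\]
are its interference. We identify the problem with the directed graph $G=(V,E)$ in which $u\to v$ is an edge when $u\in A_v$.

A $(t_1,\ldots,t_n,r)$ index code consists of an encoder with an $r$-bit output and, for each $v$, a decoder that recovers $x_v$ without error from this output and $x(A_v)$. The \emph{capacity region} $\Cr(G)$ is the closure of the set of nonnegative tuples $(R_1,\ldots,R_n)$ such that some code has $R_v\le t_v/r$ for all $v$. The \emph{linear capacity region} is defined likewise, with encoders and decoders that are linear over $\mathbb F_2$.

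Tahmasbi, Shahrasbi, and Gohari \cite{TSG} initiated the study of which side information is dispensable. Let $G_e$ denote $G$ with the edge $e$ deleted.

\begin{definition}
An edge $e$ is \emph{critical} if $\Cr(G_e)\ne\Cr(G)$, and $G$ is critical if all its edges are. \emph{Linearly critical} edges and graphs are defined in the same way from the linear capacity region.
\end{definition}

\begin{definition}
An edge $i\to j$ is \emph{one-way} if $j\to i$ is not an edge. It is \emph{degraded} if $A_i\subseteq A_j$. It is \emph{codegraded} if every receiver that knows $x_j$ also knows $x_i$.
\end{definition}

Degraded and codegraded edges are one-way. A critical edge must lie on a directed cycle \cite{TSG}, and it must also pass the following test.

\begin{proposition}[Arbabjolfaei and Kim \cite{AKs}]\label{prop:deg}
A degraded edge is neither critical nor linearly critical.
\end{proposition}

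Indeed, receiver $j$ can obtain $x_i$ by running the decoder of receiver $i$. In the other direction, an edge is said to \emph{belong to a unicycle} if it lies in an induced subgraph whose edges form exactly one directed cycle through all its nodes. The main theorem of \cite{AK}, which subsumes the sufficient conditions of \cite{TSG} recalled there, is as follows.

\begin{proposition}[Arbabjolfaei and Kim \cite{AK}]\label{prop:uni}
An edge that belongs to a unicycle is critical.
\end{proposition}

Examples in \cite{AK} show that the converse fails for both propositions. The same paper proves the converse of Proposition~\ref{prop:uni} when the maximal acyclic induced subgraph bound is tight for $G_e$. Criticality is also the subject of \cite[Ch.~7]{AKbook}, and Proposition~\ref{prop:uni} is applied to minrank computation in \cite{Amb}. We know of no more general graph-theoretic sufficient condition in the literature.

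In this paper, we extend Proposition~\ref{prop:uni} to a condition on \emph{relay graphs}, which is sufficient in every graph (Theorem~\ref{thm:main}). We do not claim that it is necessary in every graph. We show that it is asymptotically exact on random graphs, where the unicycle condition is not (Theorems~\ref{thm:conv} and~\ref{thm:dense}). In particular:
\begin{enumerate}
\item The new condition identifies exactly the critical edges in all but a fraction $O(\theta^n)$ of the labeled $n$-node problems, for some $\theta<3/4$. The unicycle condition misses a critical edge in a fraction $\Omega((7/8)^n)$.
\item The fraction of labeled problems that are not critical is $(4/9+o(1))n^2(3/4)^n$. For linear criticality the constant is $8/9$.
\item If each edge is absent independently with probability $q\le1/2$ and $n^2q\to\infty$, then criticality has a sharp threshold at $q=(\ln n)/n$, and the new condition attains it.
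\end{enumerate}
The factor of two in the second item shows that a condition justified by linear codes alone cannot give the correct count.

Section~\ref{sec:bounds} recalls an outer and an inner bound. Section~\ref{sec:main} presents the sufficient condition, and Section~\ref{sec:conv} its asymptotic converse. Section~\ref{sec:dense} treats problems with sparse interference. The Appendix analyzes a ten-node problem used in the condition. Throughout, $G|_S$ is the subgraph induced by $S$, $w(S)=\sum_{v\in S}w_v$ for any tuple $w$, and $\log$ is to base two.

\section{Two Bounds on the Capacity Region}\label{sec:bounds}

The first bound is a form of the polymatroidal outer bound; see \cite{BKL}. Let $w\in[0,\infty)^V$ and $\beta>0$. A \emph{$(w,\beta)$-profile} of $G$ is a monotone submodular function $h$ on the subsets of $V$ such that $h(\emptyset)=0$, $h(V)\ge w(V)-\beta$, and
\[
h(\{v\})\le w_v,\quad h(A_v\cup\{v\})=h(A_v),\qquad v\in V.
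\]
We say that $T$ \emph{determines} $v$ if $h(T\cup\{v\})=h(T)$. By submodularity, every superset of $T$ then determines $v$. Thus determined nodes can be added to a set one after another without changing $h$.

\begin{proposition}[Polymatroidal outer bound]\label{prop:outer}
If $w/\beta\in\Cr(G)$, then $G$ has a $(w,\beta)$-profile.
\end{proposition}

\begin{IEEEproof}
By repeating codes and fixing surplus message bits to zero, we obtain a sequence of codes with $t_v/r\to w_v/\beta$ for all $v$. Let the messages $X_v$ be independent and uniform, and let $Y$ be the codeword. Any limit point of the functions $T\mapsto(\beta/r)H(X(T)\mid Y)$ is a profile.
\end{IEEEproof}

Let $t=t_1+\cdots+t_n\ge1$. A nonempty set $D\subseteq\{0,1\}^t$ of message tuples is \emph{recoverable} if, on $D$, each $x_v$ is a function of $x(A_v)$. The second bound is the covering argument of \cite{AHLSW,Maz}.

\begin{proposition}[Covering inner bound]\label{prop:inner}
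If $D$ is recoverable, there is a $(t_1,\ldots,t_n,r)$ index code with $r\le t-\log|D|+\log t+2$.
\end{proposition}

\begin{IEEEproof}
A given word avoids $\lceil t2^t/|D|\rceil$ independent random translates of $D$ with probability at most $e^{-t}<2^{-t}$. Hence some such family covers $\{0,1\}^t$. Translates of $D$ are recoverable, so the server need only name one that contains the message tuple.
\end{IEEEproof}

\section{The Relay Sufficient Condition}\label{sec:main}

The condition involves three notions.

\begin{definition}
Disjoint sets $S,U\subseteq V$ are \emph{admissible} if $S\neq\emptyset$ and $G|_{U\cup\{v\}}$ is acyclic for every $v\in S$. The \emph{relay graph} $G[S,U]$ has node set $S$. It has an edge $v\to v'$ if $G$ has a directed path from $v$ to $v'$ whose interior nodes, if any, lie in $U$. The nodes of $U$ are called \emph{relays}.
\end{definition}

This way of eliminating nodes is familiar from Boolean networks and guessing games \cite{GRF}. Note that $G[S,\emptyset]=G|_S$, and that sets admissible for $G$ are admissible for $G_e$.

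\begin{definition}
A graph is \emph{alignable} if its nodes can be colored so that, for each $v$, all nodes of $B_v$ have one color, different from the color of $v$.
\end{definition}

This is the known criterion for achieving rate $1/2$ for every message \cite{BKL,MCJ}.

\begin{definition}\label{def:N}
Let $Z=\{7,8,9,10\}$ and
\begin{align*}
T_7&=\{1,2,5\},& T_8&=\{1,2,6\},\\
T_9&=\{3,5\},& T_{10}&=\{3,6\}.
\end{align*}
The graph $N$ on $[1:10]$ is given by
\begin{align*}
A_1&=\{5,6\}\cup Z,& A_2&=\{1,3\}\cup Z,\\
A_3&=\{5,6\}\cup Z,& A_4&=\{1,2,3,6\}\cup Z,\\
A_5&=\{1,2,4\}\cup Z,& A_6&=\{1,2,3,5\}\cup Z,
\end{align*}
and $A_z=T_z\cup(Z\setminus\{z\})$ for $z\in Z$. The graph $N'$ is $N$ without the edge $1\to2$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $e$ be an edge of $G$, let $S,U$ be admissible, and put $K=G[S,U]$ and $K'=G_e[S,U]$. Then $e$ is critical in each of the following cases:
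\begin{enumerate}
\item $K$ is a cycle on two nodes and $K'$ is not;
\item $K$ is alignable and $K'$ is not;
\item $(K,K')=(N,N')$ for some labeling of $S$.
\end{enumerate}
In the first two cases $e$ is also linearly critical.
\end{theorem}

We call $e$ \emph{certified} if one of these cases holds for some admissible $S,U$, and \emph{linearly certified} if one of the first two does. A certificate depends only on $G|_{S\cup U}$.

\begin{remark}
If $i\to j$ belongs to a unicycle, take $S=\{i,j\}$ and let $U$ be the rest of the unicycle. Then case~1 holds, so Theorem~\ref{thm:main} contains Proposition~\ref{prop:uni}. In particular, every edge that is not one-way is linearly certified.
\end{remark}

The proof uses two lemmas. The first is proved in the Appendix.

\begin{lemma}\label{lem:N}
Let $w=(7,10,10,7,10,10,12,12,5,5)$. Then $w/34\in\Cr(N)$, and $N'$ has no $(w,34)$-profile.
\end{lemma}

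\begin{lemma}\label{lem:lift}
Let $K=G[S,U]$ and $K'=G_e[S,U]$ with $S,U$ admissible. If $w/\beta\in\Cr(K)$ and $K'$ has no $(w,\beta)$-profile, then $e$ is critical. If moreover $w/\beta$ lies in the linear capacity region of $K$, then $e$ is linearly critical.
\end{lemma}

\begin{IEEEproof}
Let $\tilde w$ equal $w$ on $S$, the constant $w(S)$ on $U$, and zero elsewhere. Put $\tilde\beta=\beta+|U|w(S)$. We show that $\tilde w/\tilde\beta$ lies in $\Cr(G)\setminus\Cr(G_e)$.

For $u\in U$, let $P_u$ be the set of nodes of $S$ that have a path to $u$ in $G$ with all other nodes in $U$. Take a code for $K$. Give each relay a message of $t(S)$ bits, and each node outside $S\cup U$ an empty message. Let $s_u$ be the string $x(S)$ with the messages outside $P_u$ replaced by zeros. The server sends the codeword for $K$ and the strings $x_u\oplus s_u$, $u\in U$.

Every receiver $v$ now knows $x(A_v\cap S)$, as well as $x(P_u)$ for each $u\in A_v\cap U$. If $v\in U$, these messages make up $x(P_v)$, so $v$ recovers $x_v$. If $v\in S$, they make up its side information in $K$, so again $v$ recovers $x_v$. The code has length $r+|U|t(S)$, whence $\tilde w/\tilde\beta\in\Cr(G)$. The construction preserves linearity.

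Suppose that $G_e$ has a $(\tilde w,\tilde\beta)$-profile $h$, and define $P'_u$ from $G_e$ as above. Nodes outside $S\cup U$ are determined by the empty set. Induction along a topological order of $U$ shows that $P'_u$ determines $u$. Consequently
\[
h(S)=h(V)\ge\tilde w(V)-\tilde\beta=w(S)-\beta.
\]
Moreover, the in-neighbors of $v\in S$ in $K'$ determine all its in-neighbors in $G_e$, and hence determine $v$. So $h$ restricts to a $(w,\beta)$-profile of $K'$, a contradiction. Proposition~\ref{prop:outer} now gives $\tilde w/\tilde\beta\notin\Cr(G_e)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
We check the hypotheses of Lemma~\ref{lem:lift}.

\emph{Case 1.} Take $w=(1,1)$ and $\beta=1$. The sum of the two messages is a code for $K$. Since $K'$ is acyclic, a profile of $K'$ would have $h(S)=0<w(S)-\beta$.

\emph{Case 2.} Take $w=(1,\ldots,1)$ and $\beta=2$. We repeat the argument of \cite{BKL,MCJ} in the form needed here. Represent the colors of $K$ by distinct elements of a finite field of characteristic two, and let $\kappa_v$ be the color of $v$. Send $\sum_v x_v$ and $\sum_v\kappa_vx_v$. If $B_v=\emptyset$, receiver $v$ decodes from the first sum. Otherwise it obtains $x_v+y$ and $\kappa_vx_v+\kappa y$, where $y=\sum_{u\in B_v}x_u$ and $\kappa\ne\kappa_v$, and solves for $x_v$.

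Now let $B_v$ refer to $K'$, and suppose that $K'$ has a profile $h$. The function
\[
F(T)=|T|+h(S\setminus T)-h(S)
\]
is submodular, and it is monotone because $h(\{v\})\le1$. Also $F(\emptyset)=0$ and $F(S)\le2$. If $T\subseteq B_v$, then $S\setminus(T\cup\{v\})$ contains $A_v$, so
\begin{equation}\label{eq:F}
F(T\cup\{v\})=F(T)+1.
\end{equation}
Hence $F(\{v\})=1$ and $F(B_v)\le1$. By submodularity, the union of two intersecting sets with $F\le1$ again has $F\le1$.

Consider the classes of the equivalence relation generated by lying in a common $B_v$. Each class has $F\le1$. Coloring by classes makes each $B_v$ monochromatic. As $K'$ is not alignable, some $v$ is in the same class as some $u\in B_v$. But \eqref{eq:F} gives $F(\{u,v\})=2$, a contradiction.

\emph{Case 3.} This is Lemma~\ref{lem:N}.
\end{IEEEproof}

Two instances of case~2, with $e=(i\to j)$ and $U=\emptyset$, will be needed. A \emph{chain} has nodes $i,j,v_0,\ldots,v_k,u_1,\ldots,u_k$, where $k\ge0$, and its only nonempty interference sets are
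\begin{equation}\label{eq:chain}
\begin{gathered}
B_i=\{j\},\quad B_j=\{v_0\},\quad B_{v_k}=\{i\},\\
B_{u_l}=\{v_{l-1},v_l\},\quad l\in[1:k].
\end{gathered}
\end{equation}
It is alignable: give all the $v_l$ one color and every other node its own color. Deleting $e$ adds $i$ to $B_j$. This forces $i,v_0,\ldots,v_k$ to share a color, although $i\in B_{v_k}$.

The second instance is any of the four graphs on $\{i,j,a,b,c\}$ with
\begin{equation}\label{eq:five}
\begin{gathered}
B_j=B_c=\{b\},\quad B_a=\{i,c\},\\
\{j\}\subseteq B_i\subseteq\{j,a\},\quad B_b\subseteq\{j\}.
\end{gathered}
\end{equation}
Here the color classes are $\{i,c\}$, $\{j,a\}$, and $\{b\}$. Deleting $e$ forces $c,i,b$ to share a color, although $b\in B_c$.

\begin{remark}\label{rem:pred}
If a one-way edge $i\to j$ belongs to a unicycle, the predecessor $v$ of $i$ on it satisfies $v\to i$, $v\not\to j$, and $i\not\to v$. There is no such node in \eqref{eq:five}, or in \eqref{eq:chain} with $k\ge1$. Thus Theorem~\ref{thm:main} is strictly more general than Proposition~\ref{prop:uni}.
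\end{remark}

The edge $1\to2$ of $N$ is codegraded. The following transpose of Proposition~\ref{prop:deg} shows that linear codes gain nothing from such an edge.

\begin{proposition}\label{prop:codeg}
A codegraded edge $i\to j$ is not linearly critical.
\end{proposition}

\begin{IEEEproof}
In a linear code, decoder $j$ has the form $\psi(y,x(A_j\setminus\{i\}))\oplus\Lambda x_i$, where $y$ is the codeword and $\Lambda$ is a matrix. Encode with $x_j\oplus\Lambda x_i$ in place of $x_j$. Then $\psi$ alone outputs $x_j$. Every receiver that knows $x_j$ can compute the substituted message, so all other receivers decode as before.
\end{IEEEproof}

\section{An Asymptotic Converse}\label{sec:conv}

Let $G(n,p)$ be the random graph on $[1:n]$ in which each ordered pair of distinct nodes is an edge independently with probability $p$. Put $q=1-p$ and $\rho=1-pq$.

\begin{theorem}\label{thm:conv}
For every fixed $p\in(0,1)$ there is a positive $\theta<\rho$ such that $G=G(n,p)$ satisfies the following.
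\begin{enumerate}
\item With probability $1-O(\theta^n)$, the certified edges, the critical edges, and the nondegraded edges of $G$ coincide.
\item $G$ is not critical with probability
\[
n(n-1)pq\rho^{n-2}+O(\theta^n).
\]
\item $G$ is not linearly critical with probability
\[
2n(n-1)pq\rho^{n-2}+O(\theta^n).
\]
\end{enumerate}
\end{theorem}

For the proof, fix $i\ne j$ and condition on $e=(i\to j)$ being a one-way edge. The \emph{type} of a node $v\notin\{i,j\}$ is the four-bit string that records the presence of the edges
\[
v\to i,\qquad v\to j,\qquad i\to v,\qquad j\to v.
\]
The types are independent of each other and of the edges within $V\setminus\{i,j\}$. A type $\tau$ with $k$ ones has probability $\pi(\tau)=p^kq^{4-k}$. Let
\begin{align*}
\Dc&=\{1001,\,1000,\,1011,\,1010\},\\
\Dc'&=\{1001,\,0001,\,1101,\,0101\}.
\end{align*}
Then $\pi(\Dc)=\pi(\Dc')=pq$. The edge $e$ is degraded exactly when no node has a type in $\Dc$, and codegraded exactly when no node has a type in $\Dc'$.

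A \emph{pattern} is a graph on $i$, $j$, and at most eight further nodes in which $e$ is one-way and certified. It is \emph{linear} if $e$ is linearly certified. The next lemma shows that, among sets of types of probability at most $pq$, only $\Dc$ can meet every pattern.

\begin{lemma}\label{lem:types}
Let $\Phi$ be a set of types with $\pi(\Phi)\le pq$.
\begin{enumerate}
\item[(a)] If $\Phi\notin\{\Dc,\Dc'\}$, some linear pattern uses no type in $\Phi$.
\item[(b)] If $\Phi\in\{\Dc,\Dc'\}$ and $\tau\in\Phi$, some linear pattern has one node of type $\tau$ and no other node with a type in $\Phi$.
\item[(c)] If $\Phi=\Dc'$, some pattern uses no type in $\Phi$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The unicycle on three nodes uses the type $1001$. The one on four nodes uses $0001$ and $1000$. Further linear patterns are obtained from \eqref{eq:five} by choosing one option in each row of the following table.
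\begin{center}
\begin{tabular}{c|l}
node & options\\ \hline
$a$ & $1101$;\ \ $0101$;\ \ $(1100,0001)$\\
$b$ & $1011$;\ \ $1010$;\ \ $(0011,1000)$\\
$c$ & $1111$;\ \ $(1100,0011)$;\\
    & $(1110,0001)$;\ \ $(0111,1000)$
\end{tabular}
\end{center}
The single types are those occurring in \eqref{eq:five}, and the edges among $a,b,c$ are always as in \eqref{eq:five}. A pair $(\sigma,\tau)$ means that the node has type $\sigma$ and has its own relay of type $\tau$. Besides the edges recorded by its type, a relay has exactly one edge. This edge goes from the node to the relay if $\tau=1000$, and from the relay to the node otherwise.

The relays are mutually nonadjacent and lie on no cycle of length two, so $\{i,j,a,b,c\}$ and the set of relays are admissible. In the relay graph, $(\sigma,\tau)$ becomes the bitwise OR of $\sigma$ and $\tau$. The relay graph is therefore of the form \eqref{eq:five}, and deleting $e$ deletes just $i\to j$ from it. So every choice gives a linear pattern.

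Part (b) follows from the two unicycles and the options without relays. For part (c), take $N$ with $(i,j)=(1,2)$.

For part (a), the unicycles let us assume that $\Phi$ contains $1001$ and at least one of $1000$ and $0001$. We show that each row has an option avoiding $\Phi$.

Suppose that $1011,1010\in\Phi$. The four types now known to lie in $\Phi$ have total probability
\begin{equation}\label{eq:pq}
p^3q+2p^2q^2+pq^3=pq,
\end{equation}
so they exhaust $\Phi$. Since $\Phi\ne\Dc$, we get $\Phi=\{1001,0001,1011,1010\}$, and the third option for $b$ is available. In the same way, if $1101,0101\in\Phi$, then $\Phi=\{1001,1000,1101,0101\}$ and the third option for $a$ is available.

Finally, suppose that $\Phi$ meets all four options for $c$, which are disjoint. The first two contribute at least $p^4+p^2q^2$ to $\pi(\Phi)$. The last two contribute at least $pq^3+\min(p^3q,pq^3)$, because $\Phi$ contains $1000$ or $0001$. Adding $1001$ gives
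\[
\pi(\Phi)\ge p^4+2p^2q^2+pq^3+\min(p^3q,pq^3).
\]
If $p\le q$, the minimum is $p^3q$. If $p>q$, then $p^4>p^3q$. In both cases $\pi(\Phi)>pq$ by \eqref{eq:pq}, a contradiction.
\end{IEEEproof}

\begin{lemma}\label{lem:prob}
For some $\theta<\rho$, each of the following events has conditional probability $O(\theta^n)$:
\begin{enumerate}
\item[(i)] $e$ is neither degraded nor certified;
\item[(ii)] $e$ is not degraded, not codegraded, and not linearly certified.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $m=n-2$, and let $\Phi$ be the set of types held by fewer than $\delta m$ nodes. For a fixed set $\Phi_0$,
\[
\Pr\{\Phi=\Phi_0\}\le\binom{m}{\lceil16\delta m\rceil}(1-\pi(\Phi_0))^{m-\lceil16\delta m\rceil}.
\]
There are finitely many sets $\Phi_0$. We can therefore fix $\delta>0$ so small that $\Pr\{\pi(\Phi)>pq\}=O(\theta_0^n)$ with $\theta_0<\rho$.

Now condition on all types, and assume $\pi(\Phi)\le pq$. For large $n$, choose a prime $M>8$ with $\delta m/16\le M\le\delta m/8$. Consider a pattern whose nodes other than $i,j$ are numbered $0,\ldots,k-1$, where nodes $1,\ldots,k-1$ have types outside $\Phi$. Suppose that $G$ has at least $s$ nodes of the type of node $0$, where $1\le s\le M$. We claim that the pattern fails to occur as an induced subgraph at $(i,j)$ with probability at most
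\begin{equation}\label{eq:absent}
\exp(-\gamma sn),
\end{equation}
where $\gamma>0$ depends only on $p$ and $\delta$.

If $k=1$, the pattern surely occurs. Otherwise, choose disjoint sets $V_0,\ldots,V_{k-1}$ of nodes of the required types, with $|V_0|=s$ and the others of size $M$. This is possible because each type outside $\Phi$ has at least $8M$ nodes. Index $V_0$ by a subset of $\mathbb Z_M$ and each other set by $\mathbb Z_M$. Any two of the $sM$ tuples
\[
(x,\,x+y,\,\ldots,\,x+(k-1)y),\quad x\in V_0,\ y\in\mathbb Z_M,
\]
share at most one node. Hence they induce the pattern independently, each with probability at least $\min(p,q)^{56}$. This proves \eqref{eq:absent}.

If Lemma~\ref{lem:types}(a) or (c) applies, take $s=M$. The pattern is then absent with probability $\exp(-\Omega(n^2))$. This handles (i) when $\Phi\ne\Dc$, and (ii) when $\Phi\notin\{\Dc,\Dc'\}$.

Suppose next that $\Phi=\Dc$ and $e$ is not degraded. The number $d$ of nodes with a type in $\Dc$ satisfies $1\le d<4\delta m$. Some $\tau\in\Dc$ is held by at least $d/4$ nodes, and $M\ge d/64$. So we can apply \eqref{eq:absent} to the linear pattern of Lemma~\ref{lem:types}(b) with $s\ge d/64$. A given value of $d$ has probability at most $m^d\rho^{m-d}$. The contribution of this case to (i) or (ii) is thus at most
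\[
\rho^m\sum_{d\ge1}\Bigl(\frac m\rho\exp(-\gamma n/64)\Bigr)^d
=O\bigl(n\rho^n\exp(-\gamma n/64)\bigr).
\]
The same estimate holds when $\Phi=\Dc'$ and $e$ is not codegraded, which completes (ii).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
Polynomial factors in error terms are absorbed by increasing $\theta$ slightly. Certified edges are critical, critical edges are nondegraded, and edges that are not one-way are linearly certified. Part~1 therefore follows from Lemma~\ref{lem:prob}(i) and a union bound over $(i,j)$.

Let $E_{ij}$ and $E'_{ij}$ be the events that $i\to j$ is a degraded edge and a codegraded edge, respectively. Each has probability $pq\rho^{n-2}$. By part~1, noncriticality of $G$ agrees with $\bigcup E_{ij}$ up to probability $O(\theta^n)$. By Lemma~\ref{lem:prob}(ii) and Propositions~\ref{prop:deg} and~\ref{prop:codeg}, failure of linear criticality agrees with $\bigcup(E_{ij}\cup E'_{ij})$ up to the same error.

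Consider two distinct events from this list. At each of the at least $n-4$ nodes $v$ that they do not name, they impose two distinct conditions, each of the form ``$v\to i$ implies $v\to j$'' or ``$j\to v$ implies $i\to v$.'' Neither condition implies the other, so both hold with probability at most some $\rho'<\rho$ depending only on $p$. Different nodes $v$ involve different edges. The pairwise intersections thus have total probability $O(n^4\rho'^{\,n})$, and the Bonferroni inequalities give parts~2 and~3.
\end{IEEEproof}

\begin{corollary}\label{cor:gap}
Fix $p\in(0,1)$. With probability at least $pq(1-pq^2)^{n-2}$, some edge of $G(n,p)$ belongs to no unicycle. Conditioned on this event, every edge is certified with probability $1-\exp(-\Omega(n))$.
\end{corollary}

\begin{IEEEproof}
By Remark~\ref{rem:pred}, a one-way edge belongs to no unicycle if the types $1000$ and $1001$ are both absent. This gives the first claim. By Theorem~\ref{thm:conv}, an uncertified edge exists with probability $O(n^2\rho^n)$, and $\rho<1-pq^2$.
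\end{IEEEproof}

Setting $p=1/2$ gives the counts stated in the Introduction.

\section{Problems with Sparse Interference}\label{sec:dense}

We now let $q=1-p$ depend on $n$, so that a receiver may lack only a few messages.

\begin{theorem}\label{thm:dense}
Let $G=G(n,1-q)$ with $0<q=q(n)\le1/2$.
\begin{enumerate}
\item Condition on $i\to j$ being a one-way edge. If $nq\to\infty$, it is linearly certified with probability $1-o(1)$. If $nq=O(1)$, it is noncritical with probability bounded away from zero. If $nq^2\to0$, it belongs to a unicycle with probability $o(1)$.
\item Fix $\epsilon\in(0,1)$. If $q\ge(1+\epsilon)(\ln n)/n$, then with probability $1-o(1)$ every edge is linearly certified, so $G$ is critical. If $q\le(1-\epsilon)(\ln n)/n$ and $n^2q\to\infty$, then with probability $1-o(1)$ it is not critical.
\end{enumerate}
\end{theorem}

We find chains of logarithmic length by a standard expansion argument; see \cite{Kri}.

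\begin{lemma}\label{lem:exp}
Let $g\ge1$ be an integer, and let $\Gamma$ be an undirected bipartite graph on at most $n$ nodes, with at least $9g$ nodes in each part. Suppose that any two sets of $g$ nodes in opposite parts are joined by an edge. Then there is a set $Q$ with $|Q|<2g$ such that any two nodes outside $Q$ are at distance at most $2\log n+4$ in $\Gamma$.
\end{lemma}

\begin{IEEEproof}
Let $\partial X$ be the set of nodes outside $X$ with a neighbor in $X$. If $|X|\ge2g$, then $X$ has $g$ nodes in one part, so $X\cup\partial X$ misses fewer than $g$ nodes of the other. In particular, $|\partial X|>4g\ge|X|$ when $2g\le|X|\le4g$.

Let $Q$ be a largest set with $|Q|\le4g$ and $|\partial Q|\le|Q|$; the empty set qualifies. Then $|Q|<2g$. If $X$ is disjoint from $Q$ and $1\le|X|\le2g$, maximality gives $|\partial(X\cup Q)|>|X|+|Q|$, and so $|\partial X\setminus Q|>|X|$. Thus balls in $\Gamma-Q$ at least double at each step until they have more than $2g$ nodes, which takes at most $\log n$ steps. After two more steps in $\Gamma$, a ball misses fewer than $g$ nodes of each part. Any two such balls intersect.
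\end{IEEEproof}

\begin{lemma}\label{lem:chain}
Fix $\eta\in(0,1/4)$, and suppose that $q\le1/2$ and $nq\to\infty$. Given that $i\to j$ is a one-way edge, it fails to be linearly certified with probability
\[
O\bigl(\exp(-(1-2\eta)nq)+n^{-3}\bigr).
\]
\end{lemma}

\begin{IEEEproof}
If $q>n^{-1/3}$, a node of type $1001$ exists except with probability $(1-p^2q^2)^{n-2}=O(n^{-3})$, and it completes a unicycle. So assume $q\le n^{-1/3}$.

Put $m=n-2$ and $g=\lfloor\eta m/100\rfloor$. Choose ten disjoint blocks in $V\setminus\{i,j\}$, each made of a set $L$ of size $\lfloor(1-\eta)m/10\rfloor$ and a disjoint set $R$ of size $\lfloor\eta m/10\rfloor$. In each block we reveal the edges in three steps.

First, form $\Gamma$ by joining $v\in L$ to $u\in R$ when $v\in B_u$. For large $n$, the hypothesis of Lemma~\ref{lem:exp} fails with probability at most $4^n\exp(-qg^2)\le\exp(-n)$. If it holds, fix the set $Q$. Then $|L\setminus Q|\ge(1-2\eta)n/10$.

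Second, reveal $X=L\cap B_j$ and $Y=\{v\in L: i\in B_v\}$. Both meet $L\setminus Q$, except with probability at most $2\exp(-(1-2\eta)nq/10)$. If they do, choose a shortest path $v_0,u_1,v_1,\ldots,u_k,v_k$ from $X$ to $Y$ in $\Gamma$. It has at most $2\log n+5$ nodes and is induced in $\Gamma$. It meets $X$ only in $v_0$ and $Y$ only in $v_k$.

Third, reveal the remaining ordered pairs among $i$, $j$, and the nodes of the path. All are edges of $G$, except with probability at most $q(2\log n+7)^2$. If they are, these nodes induce the chain \eqref{eq:chain}.

Different blocks use disjoint sets of ordered pairs. Hence all ten fail with probability at most
\[
\bigl(2\exp(-(1-2\eta)nq/10)+O(n^{-1/3}\log^2n)\bigr)^{10},
\]
which gives the stated bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:dense}]
\emph{Part 1.} The first claim follows from Lemma~\ref{lem:chain}. The edge is degraded with probability $(1-pq)^{n-2}$, which gives the second. A unicycle on $k\ge3$ nodes through $i\to j$ requires the absence of $k(k-2)-1\ge2(k-2)$ edges besides $j\to i$. The probability that such a unicycle exists for some $k$ is therefore at most $\sum_{k\ge3}(nq^2)^{k-2}$, which gives the third.

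\emph{Part 2.} For $q\ge(1+\epsilon)(\ln n)/n$, choose $\eta$ with $(1-2\eta)(1+\epsilon)>1$. By Lemma~\ref{lem:chain}, the expected number of edges that are not linearly certified is
\[
O\bigl(n\cdot nq\exp(-(1-2\eta)nq)+n^{-1}\bigr)=o(1).
\]

For $q\le(1-\epsilon)(\ln n)/n$, let $W=\{j\le n/2: B_j=\emptyset\}$. Its size is binomial with mean $\mu\sim(n/2)\exp(-nq)\to\infty$, so $|W|\ge\mu/2$ with probability $1-o(1)$. The sets $B_i$, $i>n/2$, are independent of $W$. Given $|W|\ge\mu/2$, they all avoid $W$ with probability at most $\exp(-nq\mu/4)$. Now $nq\mu\to\infty$, since it is $\Omega(n^2q)$ when $nq\le1$ and at least $\mu$ otherwise. So with probability $1-o(1)$ there are $i>n/2$ and $j\in W\cap B_i$. Then $i\to j$ is an edge and $A_i\subseteq V\setminus\{j\}=A_j$, so it is not critical.
\end{IEEEproof}

\appendix[Proof of Lemma~\ref{lem:N}]

The code is built on two independent bits together with their minimum and maximum, a distribution known to violate the Ingleton inequality \cite{MS}. The converse adapts the derivation of that inequality from common information \cite{HRSV}. Ingleton violations were turned into networks that need nonlinear codes in \cite{CG}, and receivers similar to those in $Z$ appear in \cite{MCJ}. The point of $N$ is that the gain depends on a single codegraded edge.

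We use $w([1:6])=54$, $w(Z)=34$, and
\begin{equation}\label{eq:15}
w(T_z)-w_z=15,\qquad z\in Z.
\end{equation}

\emph{Achievability for $N$.} Let $\ell$ be a large even integer and $k=5\ell/2$. Put $t_v=w_v\ell$ for $v\le6$ and $t_z=w_z\ell-3$ for $z\in Z$.

Let $\Omega$ be the set of pairs $(c,d)$ of binary strings of length $4k=10\ell$ in which each of the four bit pairs occurs in exactly $k$ positions. This is the largest joint type class, so $|\Omega|\ge2^{20\ell}/(4k+1)^4$. Write $a=c\wedge d$ and $b=c\vee d$ for the bitwise minimum and maximum. Within $\Omega$, the number of candidates for $a$ given $b$, and the number of candidates for $c$ given $a$, both equal
\[
\binom{3k}{k}\le(27/4)^k\le119^\ell.
\]

Choose a uniformly random map $f\colon\{0,1\}^{10\ell}\to\{0,1\}^{7\ell}$. Call $(c,d)$ good if $f$ separates $a$ from every other candidate given $b$, and separates $c$ from every other candidate given $a$. A pair fails to be good with probability at most $2(119/128)^\ell$. Fix $f$ for which at least half of $\Omega$ is good, and let $D_0$ consist of the words
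\[
(x_1,\ldots,x_6)=(f(a),\,a,\,b,\,f(c),\,c,\,d)
\]
with $(c,d)$ good.

On $D_0$, the pair $(x_5,x_6)$ gives $x_1$ and $x_3$. By goodness, $(x_1,x_3)$ gives $x_2$, and $(x_2,x_4)$ gives $x_5$. Since $a\oplus b=c\oplus d$, the triple $(x_2,x_3,x_5)$ gives $x_6$, and $(x_2,x_3,x_6)$ gives $x_4$. So each $x_v$ with $v\le6$ is a function of $x(A_v\setminus Z)$.

Given either $c$ or $d$, each of $a$ and $b$ has at most $2^{5\ell}$ possible values. Hence the projection $D_z$ of $D_0$ onto the messages in $T_z$ has at most $2^{15\ell}$ elements.

Next choose independent uniformly random maps $\varphi_z\colon\{0,1\}^{t_z}\to\{0,1\}^{54\ell}$, $z\in Z$. For each $y\in D_0$ and each value of $x(Z)$, form the word
\[
\Bigl(y\oplus\bigoplus_{z\in Z}\varphi_z(x_z),\ x(Z)\Bigr).
\]
These words are distinct. Discard a word if, for some $z$ and some $x'_z\ne x_z$, the $T_z$-part of $y\oplus\varphi_z(x_z)\oplus\varphi_z(x'_z)$ lies in $D_z$. By \eqref{eq:15}, this happens with probability at most
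\[
\sum_{z\in Z}2^{t_z+15\ell-w(T_z)\ell}=\tfrac12.
\]
Fix maps for which the set $D$ of surviving words contains at least half of them.

The set $D$ is recoverable. A receiver $v\le6$ knows $x(Z)$, so it can undo the shift, decode in $D_0$, and shift back. If two surviving words agreed on $A_z$ and differed in $x_z$, they would have been discarded. Since
\[
\log|D|\ge20\ell+t(Z)-O(\log\ell),
\]
Proposition~\ref{prop:inner} gives a code with $r\le34\ell+O(\log\ell)$. Letting $\ell\to\infty$ yields $w/34\in\Cr(N)$.

\emph{Converse for $N'$.} Suppose that $h$ is a $(w,34)$-profile of $N'$. For $T\subseteq[1:6]$ put $g(T)=h(T\cup Z)-h(Z)$, and write such sets as strings of digits. The function $g$ is monotone and submodular, with $g(\emptyset)=0$ and $g(v)\le w_v$. With respect to $g$, the set $A_v\setminus Z$ determines $v$.

Nodes $5$ and $6$ determine $1,3,2,4$ in turn, so
\[
54\le h([1:10])=h(Z)+g(56)\le34+20.
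\]
Thus $h(Z)=34$, $g(56)=g(123456)=20$, and $g(5)=g(6)=10$. For $z\in Z$ we have $h(T_z\cup Z)=h(A_z)\le w(T_z)+34-w_z$. By \eqref{eq:15},
\[
g(125),\ g(126),\ g(35),\ g(36)\le15.
\]
The set $1235$ determines $6$, and the set $1236$ determines $4$ and then $5$. Hence $g(1235)=g(1236)=20$.

In $N'$, node $3$ alone determines $2$, so $g(235)=g(35)\le15$. Submodularity gives
\[
g(25)\le g(125)+g(235)-g(1235)\le10,
\]
and likewise $g(26)\le10$. It follows that
\[
g(2)\le g(25)+g(26)-g(256)\le0.
\]
Since $124$ determines $5$, we obtain $g(1245)=g(124)\le7+0+7=14$. Finally,
\[
20=g(12345)\le g(1245)+g(35)-g(5)\le19,
\]
a contradiction. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{BK} Y.~Birk and T.~Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.

\bibitem{TSG} M.~Tahmasbi, A.~Shahrasbi, and A.~Gohari, ``Critical graphs in index coding,'' arXiv:1312.0132, 2013.

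\bibitem{AKs} F.~Arbabjolfaei and Y.-H. Kim, ``Structural properties of index coding capacity using fractional graph theory,'' arXiv:1504.06761, 2015.

\bibitem{AK} F.~Arbabjolfaei and Y.-H. Kim, ``On critical index coding problems,'' arXiv:1504.06760, 2015.

\bibitem{AKbook} F.~Arbabjolfaei and Y.-H. Kim, ``Fundamentals of index coding,'' \emph{Found. Trends Commun. Inf. Theory}, vol.~14, no.~3--4, pp.~163--346, 2018.

\bibitem{Amb} N.~Ambadi, ``Unicast-uniprior index coding problems: Minrank and criticality,'' arXiv:1901.04926, 2019.

\bibitem{BKL} A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Index coding via linear programming,'' arXiv:1004.1379, 2010.

\bibitem{AHLSW} N.~Alon, A.~Hassidim, E.~Lubetzky, U.~Stav, and A.~Weinstein, ``Broadcasting with side information,'' in \emph{Proc. IEEE FOCS}, 2008.

\bibitem{Maz} A.~Mazumdar, ``On a duality between recoverable distributed storage and index coding,'' in \emph{Proc. IEEE ISIT}, 2014.

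\bibitem{GRF} M.~Gadouleau, A.~Richard, and E.~Fanchon, ``Reduction and fixed points of Boolean networks and linear network coding solvability,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{MCJ} H.~Maleki, V.~R. Cadambe, and S.~A. Jafar, ``Index coding: An interference alignment perspective,'' arXiv:1205.1483, 2012.

\bibitem{Kri} M.~Krivelevich, ``Expanders: How to find them, and what to find in them,'' in \emph{Surveys in Combinatorics 2019}. Cambridge Univ. Press, 2019.

\bibitem{MS} F.~Mat\'u\v{s} and M.~Studen\'y, ``Conditional independences among four random variables I,'' \emph{Combin. Probab. Comput.}, vol.~4, 1995.

\bibitem{HRSV} D.~Hammer, A.~Romashchenko, A.~Shen, and N.~Vereshchagin, ``Inequalities for Shannon entropy and Kolmogorov complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~60, 2000.

\bibitem{CG} T.~Chan and A.~Grant, ``Dualities between entropy functions and network codes,'' arXiv:0708.4328, 2007.

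\end{thebibliography}

\end{document}
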